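# A Square Law for Variational Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimators of the expected information gain (EIG) learn an entire approximate posterior or marginal in order to obtain one number. We determine how many samples this detour can cost.

Consider any convex class of models that share a known prior, have finite EIG, and lie within Kullback–Leibler divergence $B$ of a reference distribution. Take any lower confidence bound on the EIG that is valid on the class and uses $N$ i.i.d. parameter–outcome pairs. We show that the variational posterior bound, trained on $O(N^2B+N)$ pairs, matches its median value to any tolerance, with high probability on every model in the class. The variational marginal bound has the same property among upper confidence bounds, when the likelihood is known and its inputs are drawn i.i.d. from an unknown member of such a convex class of distributions. For large $N$ and $B$, the order $N^2B$ is optimal in both results.

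The guarantees count samples and do not bound computation. The posterior result fails if the competing bound may draw two outcomes for each parameter.

## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by how much they are expected to reveal about a parameter $\theta$. For a design $d$ with outcome $y$, the usual criterion is

$$
\mathrm{EIG}(d)=\mathbb E_{p(\theta,y|d)}\left[\log\frac{p(\theta|y,d)}{p(\theta)}\right].
$$

The posterior in this expression is rarely available, and estimating the EIG is a central obstacle to using BOED [18].

Foster et al. [6] proposed training an approximation to either the posterior or the outcome marginal. The first gives a lower bound on the EIG and the second an upper bound. Under strong convexity and regularity assumptions, they proved convergence at the Monte Carlo rate when the variational family contains the target. Otherwise a gap remains.

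This leaves open whether learning a distribution is the right approach in the first place. A functional can be easier to estimate than the distribution that defines it. When a variational bound remains loose after many simulations, another estimator might succeed with exponentially fewer. Comparisons between particular estimators cannot exclude this.

We give a reduction that applies to all estimators based on i.i.d. samples and valid on a convex model class. It turns such an estimator into a training procedure for a variational bound. If the estimator uses $N$ samples, training uses $O(N^2B+N)$, where $B$ is the Kullback–Leibler (KL) radius of the class. No smoothness is assumed, and the dimensions of $\theta$ and $y$ enter only through $B$. The reduction also applies to rules that merely choose the better of two experiments.

We then show that the order $N^2B$ cannot be improved. We also show that neither convexity nor the sampling restriction can be dropped from the posterior result. Throughout, the resource we count is samples. The training procedures need not be computationally efficient.

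## 2 Background

We fix a design and omit it from the notation. All spaces are standard Borel, all logarithms are natural, and $C$ denotes an absolute constant. There are two sampling settings.

**Implicit likelihood.** The prior $p(\theta)$ is known. A *model* is a joint law $P$ of $(\theta,y)$ with this $\theta$-marginal and with finite mutual information $\mathrm{EIG}(P)$. A *sample* is an independent draw $(\theta,y)\sim P$. An approximate posterior $q_p$ gives the bound [1, 6]

$$
\mathcal L_{\rm post}(P,q_p)=\mathbb E_P\log\frac{q_p(\theta|y)}{p(\theta)}
=\mathrm{EIG}(P)-\mathbb E_P\,\mathrm{KL}\big(P(\cdot|y)\,\|\,q_p(\cdot|y)\big). \tag{1}
$$

This is the usual setting for mutual information estimators based on critics, density estimates or nearest neighbours.

**Explicit likelihood.** The outcome is drawn from a known kernel $\kappa(y|x)$. A *model* is the unknown law $P$ of $x$, and $\mathrm{EIG}(P)=I(x;y)$. A *sample* is an independent draw of $x$, and all operations with $\kappa$ are free. An approximate marginal $q_m$ gives

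$$
\mathcal U_{\rm marg}(P,q_m)=\mathbb E_P\,\mathrm{KL}\big(\kappa(\cdot|x)\,\|\,q_m\big)\ \ge\ \mathrm{EIG}(P). \tag{2}
$$

For example, $x$ may be the output of an expensive forward model at a prior draw, with $\kappa$ describing measurement noise. In sequential BOED, $x$ may be $\theta$ itself, drawn from a current posterior that is known only through samples.

**Model classes.** A class $\mathcal Q$ is *convex* if it is closed under finite mixtures. It has *radius* $B>0$ if a known distribution $P_0$ satisfies

$$
\mathrm{KL}(P\|P_0)\le B\qquad\text{for every }P\in\mathcal Q.
$$

Convex classes include the class of all models within this radius, smoothness balls of joint densities, and random effects models with an unknown distribution of effects.

In the implicit setting we may take $P_0=p(\theta)r(y)$ for any $r$. Then $B$ is a crude upper bound on the EIG. If there are finitely many outcomes, $B=\log|\mathcal Y|$ suffices. If $y\in\mathbb R^D$ is a signal of mean squared norm at most $DS$ plus standard Gaussian noise, then $B=\frac D2\log(1+S)$ suffices. In the explicit setting, $B=m\log2$ suffices when $x$ is stored in $m$ bits.

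**Confidence bounds.** A *lower confidence bound on $\mathcal Q$* is a real-valued, possibly randomized function $A$ of $N\ge1$ samples such that

$$
\Pr\nolimits_P\big(A>\mathrm{EIG}(P)\big)\le\tfrac1{10}\qquad\text{for every }P\in\mathcal Q.
$$

Upper confidence bounds are defined symmetrically. We write $\operatorname{med}_P(A)$ for any median of $A$ under $P$. A confidence bound may be tight on some models and uninformative on others.

## 3 Variational estimators

**Variational posterior.** Our first result compares (1) with an arbitrary lower confidence bound, model by model.

**Theorem 1.** *In the implicit setting, let $\mathcal Q$ be convex with radius $B$, and let $A$ be a lower confidence bound on $\mathcal Q$ that uses $N$ samples. For every $\eta>0$ and $\beta\in(0,\frac12]$, there is a training procedure using*

$$
K\le C\big(N^2B+N\log(1/\beta)\big) \tag{3}
$$

*samples with the following property. For every $P\in\mathcal Q$, with probability at least $1-\beta$, it returns $q_p$ satisfying*

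$$
\mathcal L_{\rm post}(P,q_p)\ge\operatorname{med}_P(A)-\eta.
$$

The procedure depends on $A$, $\mathcal Q$ and $P_0$, and sees $P$ only through its samples. The tolerance $\eta$ does not affect $K$.

Convexity is required only of the class on which $A$ is *valid*. The models on which $A$ is *tight* can form any set. In particular, the theorem covers every bound that is valid for all models with the given prior, whatever special structure it exploits.

**Variational marginal.** The bound (2) plays the same role from above.

**Theorem 2.** *In the explicit setting, let $\mathcal Q$ be convex with radius $B$, and let $A$ be an upper confidence bound on $\mathcal Q$ that uses $N$ samples. For every $\eta>0$ and $\beta\in(0,\frac12]$, there is a training procedure with sample size (3) that, for every $P\in\mathcal Q$, returns $q_m$ satisfying*

$$
\mathcal U_{\rm marg}(P,q_m)\le\operatorname{med}_P(A)+\eta
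$$

*with probability at least $1-\beta$.*

Both theorems follow from the next two lemmas. All proofs for this section are in Appendix A.

**From tests to expectations.** With the prior fixed, the EIG is convex in $P$, so the models with EIG below a threshold $b$ form a convex set. The event $A\ge b$ is evidence that $P$ lies outside this set. That evidence may involve complicated interactions among all $N$ samples, whereas a variational bound is the expectation of a function of one sample. The main step is to remove the interactions.

**Lemma 1.** *Let $\mathcal N$ be a convex set of distributions on $\mathcal X$ with $\mathrm{KL}(R\|P_0)\le B$ for all $R\in\mathcal N$. Let $\varphi:\mathcal X^N\to[0,1]$ satisfy $\mathbb E_{R^N}\varphi\le\frac1{10}$ for all $R\in\mathcal N$. There is a procedure that uses*

$$
N\,\big\lceil12NB+160\log(2/\beta)\big\rceil
$$

*samples and returns one of finitely many bounded functions $G:\mathcal X\to\mathbb R$, such that:*

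1. *Whatever the samples are, $\mathbb E_RG\le B$ for all $R\in\mathcal N$.*
2. *If the samples are i.i.d. from $P$, where $\mathrm{KL}(P\|P_0)\le B$ and $\mathbb E_{P^N}\varphi\ge\frac25$, then $\mathbb E_PG>B$ with probability at least $1-\beta$.*

The procedure keeps a candidate distribution in $\mathcal N$ and uses $\varphi$ to bet against it on a fresh block of $N$ samples. The bet earns a constant number of nats per block, and so supplies a function of one sample that is worth order $1/N$ nats. This function is added to $G$, and the candidate is refitted. After order $NB$ blocks, the accumulated gain exceeds what any member of $\mathcal N$ could explain.

**From expectations to variational bounds.** Once $G$ is known, the true model is likely to lie in the convex set $\{R\in\mathcal Q:\mathbb E_RG>B\}$. Every member of this set has EIG at least $b$. A single approximation then serves the whole set.

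**Lemma 2.** *Let $\mathcal H$ be a nonempty convex class of finite radius.*

1. *In the implicit setting, for every $\eta>0$ there is $q_p$ such that $\mathcal L_{\rm post}(R,q_p)\ge\inf_{\mathcal H}\mathrm{EIG}-\eta$ for all $R\in\mathcal H$.*
2. *In the explicit setting, if $\sup_{\mathcal H}\mathrm{EIG}<\infty$, there is $q_m$ such that $\mathcal U_{\rm marg}(R,q_m)\le\sup_{\mathcal H}\mathrm{EIG}$ for all $R\in\mathcal H$.*

Part 2 is Kemperman's theorem [11], which holds for any kernel and any convex set of input laws with finite capacity. Part 1 is a conditional form of maximum entropy duality [9, 21]. We prove it by adapting Topsøe's argument.

**Evaluating the bound.** Theorem 1 has a simple converse. Suppose that $\log(P(\theta|y)/p(\theta))$ has $L^2$ norm at most $v$ on the models of interest. From any trained $q_p$ and $\mathrm{poly}(v,1/\varepsilon)$ further samples, we can form a lower confidence bound that is valid for *every* model with the given prior. On the models of interest, its median is at least $\mathcal L_{\rm post}(P,q_p)-5\varepsilon$.

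Thus, up to polynomial overhead involving $B$, $v$ and $1/\varepsilon$, certifying information from joint samples without model assumptions is equivalent to learning a posterior that extracts it.

## 4 Convergence rates

We now apply the reduction to estimation and design selection. Proofs are in Appendix B.

**Corollary 1.** *Let $\mathcal Q$ be convex with radius $B$.*

1. *In either setting, suppose an estimator using $N$ samples is within $\varepsilon$ of the EIG with probability at least $\frac9{10}$ throughout $\mathcal Q$. Then, with sample size (3), the corresponding variational bound can be trained to within $3\varepsilon$ of the EIG.*
2. *In the implicit setting, suppose $\mathrm{EIG}\le I_{\max}$ on $\mathcal Q$. Suppose a rule receives $N$ samples from each of any two models in $\mathcal Q$ and, whenever their EIGs differ by at least $\varepsilon$, selects the better one with probability at least $\frac9{10}$. Then the posterior bound can be trained to within $5\varepsilon$ of the EIG using*
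$$
C\left(N^2B+N\log\frac{1+I_{\max}/\varepsilon}{\beta}\right)
$$
*samples.*

*Both conclusions hold for every $P\in\mathcal Q$ with probability at least $1-\beta$.*

In particular, if accuracy $\varepsilon$ is attainable with $O(\varepsilon^{-\gamma})$ samples, a variational gap of $\varepsilon$ is attainable with $O(\varepsilon^{-2\gamma})$. When the outcome marginal is known, we can do better by shrinking the radius during training.

**Corollary 2.** *In the implicit setting, let $\mathcal Q$ be convex, with bounded EIG and a common outcome marginal. Suppose the hypothesis of Corollary 1(1) holds for every $\varepsilon$ with $N=O(\varepsilon^{-\gamma})$ as $\varepsilon\to0$, where $\gamma>1$. At any fixed confidence level, the posterior bound can be trained to within $\varepsilon$ of the EIG using $O(\varepsilon^{-(2\gamma-1)})$ samples.*

For comparison, consider $s$-smooth densities in dimension $D>4s$. The classical sample exponent for smooth integral functionals is $1+D/(4s)$ [2]. The map $\gamma\mapsto2\gamma-1$ sends this to $1+D/(2s)$, the classical exponent for learning the density in squared error. Corollary 2 obtains this relation, as an upper bound, without using smoothness.

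The reduction also limits how large a variational family needs to be.

**Corollary 3.** *Under the assumptions of Theorem 1, one can draw a random family of at most $\exp(C(NB+1)^2)$ approximate posteriors without sampling from the model. For each $P\in\mathcal Q$, with probability at least $0.95$, some member satisfies $\mathcal L_{\rm post}(P,q_p)\ge\operatorname{med}_P(A)-\eta$.*

Finally, the square and the factor $B$ in (3) are necessary, and they are necessary simultaneously.

**Theorem 3.** *Let $k\ge1$ and $m\ge40$ be integers, and put $B=m\log2$ and $N=\lceil10^5\sqrt k\rceil$. In the implicit setting there are a convex class $\mathcal Q$ of radius $B$ and a subset $\mathcal C$ such that:*

1. *A lower confidence bound on $\mathcal Q$ using $N$ samples always returns $3B/4$ on $\mathcal C$.*
2. *For every training procedure using $K\le km/10$ samples, some $P\in\mathcal C$ has $\Pr(\mathcal L_{\rm post}(P,q_p)\ge B/2)\le\frac3{10}$.*

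*The same holds in the explicit setting, with an upper confidence bound returning $c-3B/4$ and the event $\mathcal U_{\rm marg}\le c-B/2$, where $c=\log k+2B$.*

Since $km$ is of order $N^2B$, Theorems 1 and 2 are optimal up to a constant factor at fixed confidence, once $N$ and $B$ exceed absolute constants.

## 5 Related work

**EIG estimation.** The posterior bound is due to Barber and Agakov [1]. Foster et al. [6] brought both bounds to BOED, and Poole et al. [16] compare many related ones. Analyses of nested and multilevel Monte Carlo [8, 17] give rates for particular estimators. McAllester and Stratos [15] show that distribution-free lower confidence bounds on mutual information cannot exceed order $\log N$. A known prior removes that ceiling, and Theorem 1 describes what replaces it.

**Estimation versus learning.** Estimating a functional is known to be cheaper than learning in several specific problems, including discrete entropy [24] and the accuracy of the best linear predictor [12]. Gerber and Polyanskiy [7] exhibit a quadratic relation between testing and density estimation for standard classes. Jia and Polyanskiy [10] prove a related inequality for convex orthosymmetric sets in the Gaussian sequence model. Our results concern the EIG and its variational bounds, allow any convex class of finite radius, and compare performance on each model separately.

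**Refutation and boosting.** The closest ideas are those of Vadhan [23] and of Kothari and Livni [13]. They convert tests against random labels into classifiers, using hybrid arguments and boosting. Their reductions are computationally efficient and have polynomial sample overhead. Ours handles an arbitrary convex null hypothesis and has the optimal sample overhead, but is not efficient in general.

Refitting a distribution against successive distinguishers is a standard technique [22], as is reading a test as a bet [19]. The symmetric matrices behind Theorem 3 are borrowed from Blom's key distribution scheme [3].

## 6 Examples

Two examples show why Theorem 1 needs its hypotheses.

**A nonconvex class.** Let $\theta$ be uniform on $\ell$ points and let $y=\sigma(\theta)$ for an unknown permutation $\sigma$. This class has radius $\log\ell$, and its EIG is known to equal $\log\ell$ without any data. However, $K$ samples reveal at most $K$ values of $\sigma$. Learning a posterior that extracts a fixed fraction of the information therefore takes order $\ell$ samples.

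**Repeated outcomes.** Many simulators can produce several outcomes at one parameter value. This changes the answer even for the class of all models.

**Proposition 1.** *Let $\ell\ge11$ be prime, and let $\mathcal Q$ contain all models with $\theta$ uniform on $\mathbb F_\ell$ and $y\in\mathbb F_\ell^2$. Consider the members*

$$
y=(t,\ \theta t+s(\theta)),\qquad t\text{ uniform on }\mathbb F_\ell,
$$

*indexed by functions $s:\mathbb F_\ell\to\mathbb F_\ell$.*

1. *Four prior draws, with two outcomes each, give a lower confidence bound on $\mathcal Q$ that returns $\frac14\log(\ell/4)$ with probability at least $1-4/\ell$ on each of these members.*
2. *For uniformly random $s$, any posterior trained from $K$ simulations has expected bound at most $(K/\ell)\log\ell$, even if the simulated parameters are chosen adaptively.*

The class has radius $2\log\ell$, so the separation is exponential in the radius. The proof is in Appendix C.

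## 7 Discussion

For i.i.d. samples and convex model classes of radius $B$, variational bounds need at most order $N^2B+N$ training samples to match a competitor that uses $N$. Within this setting, a new estimator can offer about a square-root saving, and Theorem 3 shows that such savings occur. Read in the other direction, a lower bound for learning amortized posteriors gives a lower bound for every EIG estimator.

Two questions remain. Our procedure optimizes over sets of distributions, and it would be useful to know when gradient training can achieve the same guarantee. Our theorems also do not cover competitors that choose where to query the model, such as variational nested Monte Carlo [6] and annealing methods [4]. Proposition 1 shows that even a small amount of such control can matter.

## A Details for variational estimators

We use standard facts about entropy and mutual information [20], including the following. For bounded $g$,

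$$
\mathbb E_Rg\le\mathrm{KL}(R\|Q)+\log\mathbb E_Qe^g. \tag{4}
$$

On a finite space, let $Q$ have full support and let $R^*$ minimize $\mathrm{KL}(\cdot\|Q)$ over a closed convex set. Every $R$ in the set satisfies the Pythagorean inequality [5]

$$
\mathrm{KL}(R\|Q)\ge\mathrm{KL}(R\|R^*)+\mathrm{KL}(R^*\|Q). \tag{5}
$$

In the implicit setting, with $h$ denoting binary entropy,

$$
0\le(1-\lambda)\mathrm{EIG}(R)+\lambda\,\mathrm{EIG}(R')-\mathrm{EIG}\big((1-\lambda)R+\lambda R'\big)\le h(\lambda). \tag{6}
$$

Indeed, the mixture indicator $Z$ is independent of $\theta$, so the middle expression equals $I(\theta;y,Z)-I(\theta;y)=I(\theta;Z|y)$. In the explicit setting, the EIG is concave in the law of $x$.

### A.1 Proof of Lemma 1

If $\mathcal N$ is empty, return $G\equiv B+1$. Assume from now on that it is not.

**Reduction to a finite space.** For any $\delta>0$, there are a finite partition of $\mathcal X$ and a function $\varphi':\mathcal X^N\to[0,1]$, constant on products of cells, with $\mathbb E_{P_0^N}|\varphi-\varphi'|\le\delta$. If $\mathrm{KL}(R\|P_0)\le B$, then (4) gives, for every $\lambda>0$,

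$$
\mathbb E_{R^N}|\varphi-\varphi'|\le\frac{NB+\log(1+e^\lambda\delta)}{\lambda}.
$$

Choose $\lambda$, and then $\delta$, so that the right side is at most $0.01$.

Replace $\varphi$ by $\varphi'$ and each sample by its cell, discarding $P_0$-null cells. Replace $\mathcal N$ by the closure of its image. Coarsening cannot increase KL divergence. We may therefore assume that $\mathcal X$ is finite, $P_0$ has full support, and $\mathcal N$ is compact and convex with radius $B$. The hypotheses on the test become

$$
\mathbb E_{R^N}\varphi\le\tfrac19\quad(R\in\mathcal N),\qquad \mathbb E_{P^N}\varphi\ge0.39.
$$

The procedure below is a deterministic function of the cells, so it has finitely many possible outputs.

**A potential.** For $G:\mathcal X\to\mathbb R$, define

$$
\Psi(G)=\max_{R\in\mathcal N}\big\{\mathbb E_RG-\mathrm{KL}(R\|P_0)\big\},
$$

and let $R_G$ be the unique maximizer. Applying (5) with $Q\propto P_0e^G$ gives

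$$
\mathbb E_RG-\mathrm{KL}(R\|P_0)\le\Psi(G)-\mathrm{KL}(R\|R_G)\qquad(R\in\mathcal N).
$$

Add $\mathbb E_Rg$ to both sides, apply (4), and maximize over $R$. This yields

$$
\Psi(G+g)\le\Psi(G)+\log\mathbb E_{R_G}e^g. \tag{7}
$$

**The procedure.** Put $G_0=0$ and $n=\lceil12NB+160\log(2/\beta)\rceil$. In round $t=1,\dots,n$, let $R_t=R_{G_{t-1}}$. For $0\le j\le N$, define

$$
M_{t,j}(x_1,\dots,x_j)=1+3\,\mathbb E\,\varphi(x_1,\dots,x_j,X'_{j+1},\dots,X'_N),
$$

where the $X'_i$ are i.i.d. from $R_t$. Then $1\le M_{t,j}\le4$ and $M_{t,0}\le\frac43$.

Take fresh samples $X_{t,1},\dots,X_{t,N}$ and set

$$
\rho_{t,j}(x)=\frac{M_{t,j}(X_{t,1},\dots,X_{t,j-1},x)}{M_{t,j-1}(X_{t,1},\dots,X_{t,j-1})},
\qquad
g_t=\frac1N\sum_{j=1}^N\log\frac{1+\rho_{t,j}}2.
$$

Update $G_t=G_{t-1}+g_t$. After the last round, return $G=G_n$.

**Proof of part 1.** For any values of the samples, $\mathbb E_{R_t}\rho_{t,j}=1$. Convexity of the exponential therefore gives $\mathbb E_{R_t}e^{g_t}\le1$. By (7), $\Psi(G)\le\Psi(0)\le0$. Hence $\mathbb E_RG\le\mathrm{KL}(R\|P_0)\le B$ for every $R\in\mathcal N$.

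**Proof of part 2.** Order the pairs $(t,j)$ lexicographically, and define

$$
z_{t,j}=\tfrac12\log\rho_{t,j}(X_{t,j}),
\qquad
a_{t,j}=\sum_xP(x)\log\frac{1+\rho_{t,j}(x)}2.
$$

Then $N\,\mathbb E_PG=\sum_{t,j}a_{t,j}$ and $|z_{t,j}|\le\log2$. The function $\rho_{t,j}$ depends only on earlier samples, so

$$
a_{t,j}=\mathbb E\big[z_{t,j}+\log\cosh z_{t,j}\mid\text{earlier samples}\big].
$$

For $|z|\le1$ we have $e^{z/3}\le1+z/3+z^2/9$ and $\log\cosh z\ge z^2/3$. Therefore

$$
\mathbb E\big[e^{z_{t,j}/3}\mid\text{earlier samples}\big]\le1+a_{t,j}/3\le e^{a_{t,j}/3}.
$$

It follows that $\exp\big(\frac13\sum_{t,j}(z_{t,j}-a_{t,j})\big)$ has expectation at most one. By Markov's inequality, with probability at least $1-\beta/2$,

$$
N\,\mathbb E_PG\ge\sum_{t,j}z_{t,j}-3\log(2/\beta). \tag{8}
$$

Write $\varphi_t=\varphi(X_{t,1},\dots,X_{t,N})$. The sum within each round telescopes. Since $\log(1+3u)\ge u\log4$ on $[0,1]$,

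$$
\sum_jz_{t,j}=\frac12\log\frac{1+3\varphi_t}{M_{t,0}}\ge\frac12\left(\varphi_t\log4-\log\frac43\right).
$$

The $\varphi_t$ are i.i.d. in $[0,1]$ with mean at least $0.39$. By Hoeffding's inequality, their average is at least $\frac13$ except with probability $e^{-n/160}\le\beta/2$. On this event $\sum_{t,j}z_{t,j}>n/12$, because $\frac13\log4-\log\frac43>\frac16$. Combining this with (8), with probability at least $1-\beta$,

$$
N\,\mathbb E_PG>\frac n{12}-3\log(2/\beta)\ge NB. \qquad\blacksquare
$$

### A.2 Proof of Lemma 2(1)

Let $r$ be the $y$-marginal of $P_0$. The outcome marginal of every $R\in\mathcal H$ is absolutely continuous with respect to $r$. For $\delta\in(0,1)$, define the convex class

$$
\mathcal H_\delta=\{(1-\delta)R+\delta\,p\otimes r:R\in\mathcal H\},
\qquad I^*=\inf_{\mathcal H_\delta}\mathrm{EIG}.
$$

Write $q_R$ for the posterior of $R$, viewed as a density with respect to the prior. Write $\Delta(R,q)$ for the expected KL term in (1).

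For $R,R'\in\mathcal H_\delta$, put $S=(R+R')/2$. Since $\mathcal L_{\rm post}$ is linear in its first argument,

$$
\Delta(R,q_S)+\Delta(R',q_S)=\mathrm{EIG}(R)+\mathrm{EIG}(R')-2\,\mathrm{EIG}(S)
\le\mathrm{EIG}(R)+\mathrm{EIG}(R')-2I^*.
$$

Every outcome marginal in $\mathcal H_\delta$ is at least $\delta r$. By Pinsker's inequality, the posteriors of any sequence in $\mathcal H_\delta$ whose EIG tends to $I^*$ are therefore Cauchy in $L^1(p\otimes r)$. Interlacing two such sequences shows that they have the same limit $q^*$. For $r$-almost every $y$, this limit is a probability density in $\theta$.

Fix $R\in\mathcal H_\delta$. Choose $R_n\in\mathcal H_\delta$ with $\mathrm{EIG}(R_n)\le I^*+n^{-2}$, and put $S_n=(1-\frac1n)R_n+\frac1nR$. By convexity, $\mathrm{EIG}(S_n)\to I^*$, so $q_{S_n}\to q^*$. Moreover,

$$
I^*\le\mathcal L_{\rm post}(S_n,q_{S_n})
\le\left(1-\frac1n\right)(I^*+n^{-2})+\frac1n\mathcal L_{\rm post}(R,q_{S_n}).
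$$

Thus $\mathcal L_{\rm post}(R,q_{S_n})\ge I^*-1/n$. Along a subsequence, $q_{S_n}(\cdot|y)\to q^*(\cdot|y)$ in total variation for $r$-almost every $y$. Lower semicontinuity of KL divergence and Fatou's lemma give $\mathcal L_{\rm post}(R,q^*)\ge I^*$.

Now take $R\in\mathcal H$ and apply this conclusion to its mixture with $p\otimes r$. Using $\mathcal L_{\rm post}(p\otimes r,q^*)\le0$ and then (6),

$$
(1-\delta)\mathcal L_{\rm post}(R,q^*)\ge I^*\ge(1-\delta)\inf_{\mathcal H}\mathrm{EIG}-h(\delta).
$$

Choose $\delta$ so that $h(\delta)/(1-\delta)\le\eta$. $\blacksquare$

### A.3 Proofs of Theorems 1 and 2

We first record a consequence of the two lemmas in the implicit setting.

$(*)$ *Suppose $\mathbb E_{R^N}\varphi\le\frac1{10}$ for every $R\in\mathcal Q$ with $\mathrm{EIG}(R)<b$. With the sample size of Lemma 1, we can train $q_p$ so that $\mathcal L_{\rm post}(P,q_p)\ge b-\eta$ with probability at least $1-\beta$, for every $P\in\mathcal Q$ with $\mathbb E_{P^N}\varphi\ge\frac25$.*

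To prove this, apply Lemma 1 to $\mathcal N=\{R\in\mathcal Q:\mathrm{EIG}(R)<b\}$, which is convex by (6). The set $\mathcal H=\{R\in\mathcal Q:\mathbb E_RG>B\}$ is convex and disjoint from $\mathcal N$. It contains $P$ with probability at least $1-\beta$. Return the posterior that Lemma 2(1) provides for $\mathcal H$, or the prior if $\mathcal H$ is empty.

**Theorem 1.** Round $A$ down to a multiple of $\eta$. This preserves validity and costs at most $\eta$ in the median. It also ensures that the procedure has only countably many possible outputs, so all choices are measurable.

Run $A$ on $C\log(1/\beta)$ independent pilot blocks. Let $b$ be the largest value reached or exceeded by at least 45% of the results. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], with probability at least $1-\beta$, all empirical tail probabilities are within $0.04$ of the true ones. On this event,

$$
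b\ge\operatorname{med}_P(A),\qquad\Pr\nolimits_P(A\ge b)\ge\tfrac25.
$$

Let $\varphi$ be the conditional probability of $A\ge b$ given its $N$ samples. Validity of $A$ gives the hypothesis of $(*)$, which we apply with fresh samples. Halving $\eta$ and $\beta$ at the outset completes the proof.

**Theorem 2.** Round upward and reverse the inequalities in the pilot step. Use the test $A\le b$ and the set $\mathcal N=\{R\in\mathcal Q:\mathrm{EIG}(R)>b\}$, which is convex because the EIG is now concave. Lemma 1 gives a convex set $\mathcal H$ that contains $P$ with the required probability and on which the EIG is at most $b$. Apply Lemma 2(2). $\blacksquare$

### A.4 Evaluating the posterior bound

Condition on the trained $q_p$. For $\varepsilon\le\frac12$, put $q'=(1-\varepsilon)q_p+\varepsilon p$ and $f=\log(q'/p)$. Then $f\ge\log\varepsilon$ and $\mathbb E_Pf\ge\mathcal L_{\rm post}(P,q_p)-2\varepsilon$.

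The ratio $q'(\theta|y)/P(\theta|y)$ has mean at most one under $P$. By Markov's inequality, the positive part of its logarithm has second moment at most two. On the models of interest, it follows that $\|f_+\|_2\le v+2$. Clipping $f$ above at $\tau=(v+2)^2/\varepsilon$ therefore lowers its mean by at most $\varepsilon$.

For every model, the clipped function lies in $[\log\varepsilon,\tau]$ and has mean at most the EIG. Average it over $C(\tau+\log(1/\varepsilon))^2/\varepsilon^2$ fresh samples and subtract $\varepsilon$. Hoeffding's inequality gives both validity and the stated loss of $5\varepsilon$.

## B Details for convergence rates

### B.1 Proof of Corollary 1

For part 1 in the implicit setting, subtract $\varepsilon$ from the estimator. The result is a lower confidence bound with median at least $\mathrm{EIG}(P)-2\varepsilon$. Apply Theorem 1 with $\eta=\varepsilon$. In the explicit setting, add $\varepsilon$ and apply Theorem 2.

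For part 2, (6) implies that the EIG is continuous along segments. Its range on $\mathcal Q$ is therefore an interval, whose infimum we call $I_{\min}$. From each interval $[j\varepsilon,(j+1)\varepsilon)$ that meets this range, choose a value $b_j$ and a model $R_j\in\mathcal Q$ attaining it. There are $J\le1+I_{\max}/\varepsilon$ such models, and they are known to the training procedure.

Let $\varphi_j$ be the probability that the rule prefers a given block to an independent block from $R_j$. If $\mathrm{EIG}(R)<b_j-\varepsilon$, then $\mathbb E_{R^N}\varphi_j\le\frac1{10}$.

Using $C\log(J/\beta)$ pilot blocks, estimate all the means $\mathbb E_{P^N}\varphi_j$ to within $\frac1{10}$, with probability at least $1-\beta/2$. Work on this event. Say that $j$ *qualifies* if its estimate is at least $\frac12$, in which case its true mean is at least $\frac25$.

If $\mathrm{EIG}(P)>I_{\min}+2\varepsilon$, some $b_j$ lies within $\varepsilon$ of $\mathrm{EIG}(P)-2\varepsilon$, and this $j$ qualifies. There are thus two cases.

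- If no index qualifies, then $\mathrm{EIG}(P)\le I_{\min}+2\varepsilon$. Lemma 2(1), with $\mathcal H=\mathcal Q$ and $\eta=\varepsilon$, gives a gap of at most $3\varepsilon$.
- Otherwise, the largest qualifying $b_j$ is at least $\mathrm{EIG}(P)-3\varepsilon$. Apply $(*)$ to $\varphi_j$ with $b=b_j-\varepsilon$, $\eta=\varepsilon$ and failure probability $\beta/2$. The gap is at most $5\varepsilon$. $\blacksquare$

### B.2 Proof of Corollary 2

Let $r$ be the common outcome marginal, and suppose $\mathrm{EIG}\le B_0$ on $\mathcal Q$. By (1), the gap of any $q$ on any $R\in\mathcal Q$ equals

$$
\mathrm{KL}\big(R\,\|\,r(y)q(\theta|y)\big).
$$

Start with $q_0=p$, and put $B_j=2^{-j}B_0$. Suppose that $q_j$ has gap at most $B_j$ on $P$. The members of $\mathcal Q$ on which its gap is at most $B_j$ form a convex class of radius $B_j$ containing $P$. Apply Corollary 1(1) to this class, with accuracy $B_j/6$ and fresh samples. This gives $q_{j+1}$ with gap at most $B_{j+1}$.

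We need $J=O(\log(1/\varepsilon))$ stages. Allowing each a failure probability of $\beta/J$, the total sample size is

$$
O\Big(\sum_{j<J}\big(B_j^{1-2\gamma}+B_j^{-\gamma}\log(J/\beta)\big)\Big)=O(\varepsilon^{1-2\gamma}),
$$

because $\gamma>1$. $\blacksquare$

### B.3 Proof of Corollary 3

Take $\beta=\frac12$ in Theorem 1. For fixed $P$, let $E$ be the event that the output satisfies the required inequality for $P$. This event has probability at least $\frac12$ when the $K$ samples come from $P$. Let $\alpha$ be its probability when they come from $P_0$.

Data processing gives $KB\ge\frac12\log(1/\alpha)-\log2$, so $\alpha\ge\frac14e^{-2KB}$. Run the procedure independently $\lceil12e^{2KB}\rceil$ times on synthetic samples from $P_0$. At least one run succeeds with probability at least $1-e^{-3}>0.95$. Finally, $KB\le C(NB+1)^2$. $\blacksquare$

### B.4 Proof of Theorem 3

**The models.** Let $\theta$ be uniform on $\mathbb F_2^m$. Independently of $\theta$, draw $(i,t)$ uniformly from $\{1,\dots,k\}\times\mathbb F_2^m$, and draw $u\in\mathbb F_2^m$ from an arbitrary conditional law given $(i,t)$. The outcome is

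$$
y=(i,t,\theta+u).
$$

These models form a convex class $\mathcal Q$. With $P_0$ uniform,

$$
\mathrm{KL}(P\|P_0)=\mathrm{EIG}(P)=B-H(u|i,t)\le B.
$$

The subset $\mathcal C$ consists of the models $u=S_it$, where $S_1,\dots,S_k$ are symmetric matrices over $\mathbb F_2$.

**The confidence bound.** Each sample reveals $(i,t,u)$. Say that two samples *conflict* if $i=i'$ and $t\cdot u'\ne t'\cdot u$. Return $3B/4$ if there are no conflicts, and zero otherwise. By symmetry of the matrices, conflicts never occur on $\mathcal C$.

To prove validity, suppose $\mathrm{EIG}(P)<3B/4$. Call $(i,t,u)$ *light* if $P(u|i,t)\le\frac1{16}$. Let $\lambda_i$ be the probability of being light given $i$, and let $\bar\lambda$ be its average over $i$. For each $(i,t)$, fewer than 16 values of $u$ are not light. Hence

$$
B/4<H(u|i,t)\le\log2+\log16+\bar\lambda B\le B/8+\bar\lambda B,
$$

and so $\bar\lambda>\frac18$.

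Let $w_i$ be the vector with entries $P(t,u|i)$ on light triples and zero elsewhere. Then $\|w_i\|_2^2\le2^{-m}\lambda_i/16$. The matrix $W$ with entries $(-1)^{t\cdot u'+t'\cdot u}$ is a Hadamard matrix of order $4^m$, so its operator norm is $2^m$. Two independent samples with index $i$ therefore conflict with probability

$$
v_i\ge\tfrac12\big(\lambda_i^2-w_i^\top Ww_i\big)\ge\tfrac12\big(\lambda_i^2-\lambda_i/16\big).
$$

Averaging and applying Jensen's inequality gives $\bar v\ge\bar\lambda^2/4>\frac1{256}$.

Let $V$ count the conflicting pairs. A given pair conflicts with probability $\bar v/k$, so $\mathbb EV\ge N^2\bar v/(4k)$. Two pairs sharing one sample both conflict with probability at most $\bar v/k^2$, and disjoint pairs are independent. Thus $\operatorname{Var}V\le\mathbb EV+N^3\bar v/k^2$. By Chebyshev's inequality,

$$
\Pr(V=0)\le\frac{4k}{N^2\bar v}+\frac{16}{N\bar v}\le\frac{1024k}{N^2}+\frac{4096}{N}<\frac1{10}.
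$$

**The cost of training.** Choose the $S_i$ independently and uniformly among symmetric matrices, and condition on the training data. Let $V_i$ be the span of the vectors $t$ observed at index $i$, and let $d_i=\dim V_i$. Then $\sum_id_i\le K$.

Consider a fresh pair $(i,t)$ with $t\notin V_i$. Choose a basis $e_1,\dots,e_m$ that begins with a basis of $V_i$ and continues with $t$. The entries $e_a^\top S_ie_b$, for $a\le b$, are independent uniform bits. The data reveal exactly those with $a\le d_i$. Consequently, $S_it$ has $m-d_i$ bits of conditional entropy.

A fresh $t$ lies in $V_i$ with probability $2^{d_i-m}$, and $(1-2^{-j})j\ge j-1$ for every integer $j\ge0$. Hence

$$
H(u|i,t,\text{data})\ge(m-K/k-1)\log2.
$$

The vector $\theta+u$ is uniform and independent of $(i,t,u,\text{data})$. It follows that

$$
I(\theta;y,\text{data})=B-H(u|i,t,\text{data})\le(K/k+1)\log2.
$$

This bounds the expected value of $\mathcal L_{\rm post}$ for any trained posterior. Apply it to $q'=(q_p+p)/2$, which satisfies

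$$
\mathcal L_{\rm post}(P,q')\ge\max\{\mathcal L_{\rm post}(P,q_p),0\}-\log2.
$$

For $K\le km/10$ and $m\ge40$, we obtain

$$
\mathbb E\max\{\mathcal L_{\rm post}(P,q_p),0\}\le(m/10+2)\log2\le3B/20.
$$

By Markov's inequality, the probability of reaching $B/2$ is at most $\frac3{10}$ on average over $\mathcal C$. The same is therefore true for some member of $\mathcal C$.

**The explicit setting.** Take $x=(i,t,u)$ and $y=x$. The radius about the uniform distribution is again $B$, and the new EIG is $c$ minus the old one. Subtracting the preceding confidence bound from $c$ gives the required upper confidence bound.

Any $q_m$ defines a posterior for the original model by $q_p(\theta|i,t,w)=q_m(u=w+\theta\mid i,t)$. Since $-\mathbb E\log q_m(i,t)\ge\log k+B$, this posterior satisfies $\mathcal L_{\rm post}\ge c-\mathcal U_{\rm marg}$. Each sample from the original model supplies a sample of $x$, so the training lower bound carries over. $\blacksquare$

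## C Example details

**Proof of Proposition 1.** For each of the four parameter draws, check that the two outcomes have different first coordinates and that the line through them has slope $\theta$. Return $\frac14\log(\ell/4)$ if all four checks pass, and zero otherwise. On the stated members, they all pass with probability $(1-1/\ell)^4\ge1-4/\ell$.

Now consider any model in $\mathcal Q$. If a single check passes with probability below $\frac12$, the output is nonzero with probability below $\frac1{16}$. Otherwise, $\theta$ can be recovered from two outcomes with probability at least $\frac12$. Conditional independence of the outcomes and Fano's inequality then give

$$
2\,\mathrm{EIG}\ge I(\theta;y,y')\ge\tfrac12\log\ell-\log2.
$$

The bound is valid in both cases.

For part 2, $K$ simulations reveal at most $K$ values of $s$. Given the data, all other values remain uniform. The conditional law of a fresh $y$, given $\theta$ and the data, is therefore uniform on the plane unless $\theta$ was queried. If it was queried, the law is uniform on a line and has KL divergence $\log\ell$ from the uniform law on the plane. Hence

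$$
\mathbb E\,\mathcal L_{\rm post}\le I(\theta;y\mid\text{data})\le\frac K\ell\log\ell. \qquad\blacksquare
$$
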